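# How Many Attackers Does It Take to Erase the Benefit of Personalized Aggregation?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Personalized aggregation should leave honest clients better off than training alone, even when most uploaded models are forged. We determine how much better off they can be when $n$ honest peers, holding noisy high-dimensional estimates of one model, are hidden among $N$ clients who see those estimates. Firstly, the largest fraction of the local error that can be removed follows a staircase: it tends to $1/k$ when $\binom{n+k-1}{k}\le N\ll n^{k+1}$. Secondly, the same law holds for growing $k=o(n)$. Consequently, in dimension at least $n$, the number of attackers needed to erase the benefit is $2^{\Theta(n)}$, whereas existing guarantees end near $N=n^2$. Thirdly, every fixed step is attained to any fixed accuracy in polynomial time, provided that the noise level is known. Rules that must infer it from the uploads, such as credit-based attention, can guarantee no benefit once $N\ge n^2$.

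## I. Introduction

Li, Xie, Li, Wang and Dong [1] forecast electric vehicle charging demand with a server that returns a separate weighted average of the uploaded models to each station. The weights are centred on the station's own upload. They test this design with up to 250 attacked stations out of 275, and take local training as the benchmark to be matched or beaten. These experiments suggest the question of this paper: *how many attackers does it take before no personalized aggregation rule can beat local training?*

### A. Personalized Aggregation Challenges

*(i) No honest majority.* The clients that share a station's task may be a tiny minority, even before fake identities are added.

*(ii) An exposed anchor.* A station trusts its own model, but attackers who observe that model can build convincing fake peers around it.

*(iii) High dimension.* A few honest models carry too little information to test a candidate group by its shape.

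### B. Research Gap

**The first gap: identification versus improvement.** List decoding narrows down the honest group, but its error guarantees fall to the level of local training near $N=n^2$. *Can a client still benefit when its peers cannot be identified?*

**The second gap: one victim versus all victims.** An attacker uploads a single model, which must serve against every honest client at once. *How many uploads are needed to mislead them all?*

### C. Contributions

1. **An exact minimax law.** The optimal gain over local training is $(1+o(1))/k$ on the $k$-th step of an explicit staircase (Theorem 2). It remains positive against exponentially many attackers (Corollary 1).

2. **Matching attacks.** Uploading integer combinations of the honest models leaves at most a $1/k$ share of the benefit of collaboration. A hypercube attack leaves none (Theorem 1). Both bounds hold at every size and in every dimension.

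3. **Computable rules and the cost of self-calibration.** Linear programming attains each fixed step (Theorem 3), and a closed-form attention rule gains $\Omega(1/k^2)$ (Proposition 2). Without the noise level, $n^2$ clients suffice to remove the gain (Proposition 1).

Section II reviews earlier work, and Section III formulates the problem. Section IV gives the method and the main theorems, and Section V treats special cases. Sections VI and VII discuss limitations and conclude. The proofs are in the appendices.

## II. Related Work

### A. Byzantine-Robust Personalized Learning

Classical robust aggregation [2] assumes an honest majority, as does the analysis of interpolated personalization by Allouah et al. [3]. Werner et al. [4] assume separated clusters, with attackers at most of the order of a cluster in number. Managoli, Prabhakaran and Diggavi [5] study the average error of honest clients for a scalar Gaussian mixture and an adversary that cannot see the honest data. Their rule beats local estimation while the ratio of corrupted to honest clients is below about one. Qiao [6] studies the related sample overhead in collaborative PAC learning.

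### B. Learning with a Corrupted Majority

Charikar, Steinhardt and Valiant [7] give list-decoding and semi-verified guarantees. In our notation, with $d\ge n$, their list contains a point whose squared error is $\tilde O(N/n^2)$ times that of local training. The first step of our staircase is therefore in the spirit of their work, and the new phenomenon begins at $N\approx n^2$. Chen et al. [8] obtain much more accurate lists, but need far more inliers than dimensions and select from the list with independent trusted samples.

The closest formulation is Steinhardt's [9] for semi-random planted clique. There, as here, a trusted member is drawn after the adversary has acted, and a grid of overlapping cliques prevents recovery when $n\ll\sqrt N$. Our lattice attack is a Euclidean relative of that grid.

### C. Shrinkage and Random Walks

Our rules shrink each local model in the manner of James and Stein [10]. The Markov chain in our proof alternates between a posterior and a likelihood, as in Eaton's work on admissibility [11]. Playing slow mixing against the size of the state space resembles an argument of Arora, Barak and Steurer [12]. Proposition 2 uses the exponential mechanism [13] and the principle that stability limits overfitting [14]. Theorem 3 uses the standard enumeration of small averages as candidate centres [15].

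**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ n,\ d$ | Number of clients, number of honest peers, dimension |
| $H,\ \theta$ | The peer group and its common optimal model |
| $w_i,\ A_i$ | Upload of client $i$ and the model returned to it |
| $\sigma^2$ | Mean squared error of local training |
| $g(A),\ G$ | Guaranteed gain of a rule, and the optimal gain |
| $N_k$ | $\binom{n+k-1}{k}$ |

## III. Problem Formulation

### A. Clients and Attackers

An unknown set $H\subseteq[N]$ of $n\ge2$ peers uploads
$$w_i=\theta+u_i,\qquad u_i\sim\mathcal N(0,\sigma^2I_d/d)\ \text{ independently},\qquad i\in H,$$
where $\theta\in\mathbb R^d$ is unknown. The other $N-n$ uploads are arbitrary. They may be randomized and may depend on $\theta$, $H$ and the honest uploads.

Honest clients with other tasks are counted among these $N-n$. A guarantee in this model therefore holds simultaneously for every peer group of this kind in a heterogeneous federation, without any separation between groups.

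### B. Gain over Local Training

A rule $A$ maps the uploads to models $A_1,\dots,A_N$. It may depend on $n$ and $\sigma$. Define
$$g(A)=\inf_{\theta,\,H,\,\text{attack}}\Big\{1-\frac1{n\sigma^2}\sum_{i\in H}\mathbb E\|A_i-\theta\|^2\Big\},\qquad G(n,N,d)=\sup_A g(A).$$

Local training has gain $0$. Averaging over a known $H$ has gain $1-1/n$. The function $G$ is nonincreasing in $N$, since additional clients can upload $0$. We rescale so that $\sigma=1$, except in Proposition 1.

## IV. Proposed Personalized Aggregation Method

### A. Max–Min Aggregation

The server does not try to find $H$. It chooses corrections that help every group that could be $H$. For $S\subseteq[N]$, let $\mu_S$ be the mean of its uploads. Call $S$ *$(\eta,m)$-regular* if $|S|=n$,
$$\frac1n\sum_{i\in S}\|w_i-\mu_S\|^2\ge1-\eta,\qquad\text{and}\qquad\sum_{i\in J}\langle w_i-\mu_S,v\rangle^2\le1+\eta$$
for every unit vector $v$ and every $J\subseteq S$ with $|J|\le m$.

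**Algorithm 1** (parameters $k\in\mathbb N$ and $0<\eta<1/2$)

1. Set $t=\lceil k/\eta\rceil$ and $m=\lceil 2t^2/(\eta^2k)\rceil$.
2. List the $(\eta,m)$-regular sets. If there are none, return the uploads.
3. Let $C_i$ be the convex hull of $0$ and the vectors $w_i-\mu_S$ for regular $S\ni i$.
4. Over $h\in\prod_iC_i$, take the least-norm maximizer of
$$\min_{S\text{ regular}}\ \frac1n\sum_{i\in S}\big(2\langle h_i,w_i-\mu_S\rangle-\|h_i\|^2\big).$$
5. Return $A_i=w_i-(1-\eta)h_i$.

Each output is a convex combination $\sum_j\lambda_{ij}w_j$ of the uploads, which is the form of aggregate used in [1].

### B. Attacks by Recombining Honest Models

**Theorem 1.** *Let $n\ge2$ and $d,k\ge1$.*

*(i) If $N\ge N_k$, then $G(n,N,d)\le(1-1/n)/k$.*

*(ii) If $N\ge n2^{n-1}$, then $G(n,N,d)=0$.*

The attack in (i) needs only the honest uploads $x_1,\dots,x_n$. For $k=2$, it picks a secret index $l$ and fills out the collection $\{x_i+x_j-x_l:i\le j\}$. A typical honest client then belongs to two equally plausible groups. In general it belongs to as many as $k$.

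### C. Robustness Analysis

The main result is that these attacks are asymptotically optimal.

**Theorem 2.** *Let $n\to\infty$, and let $k,N,d$ depend on $n$ with $d/\log N\to\infty$. Suppose that either*

*(a) $k\ge1$ is fixed and $N_k\le N=o(n^{k+1})$, or*

*(b) $k\to\infty$, $k=o(n)$ and $N_k\le N\le N_{k+1}$.*

*Then*
$$G(n,N,d)=\frac{1+o(1)}k .$$
*Algorithm 1 attains this value when $\eta\to0$ sufficiently slowly.*

In particular, if $N=n^{\gamma+o(1)}$ for a non-integer $\gamma>1$, the gain tends to $1/\lfloor\gamma\rfloor$. Increasing the number of attackers from $n^{2.01}$ to $n^{2.99}$ achieves nothing in the limit: the honest clients can still halve their error.

**Corollary 1.** *There are constants $c,n_0>0$ such that, for $d\ge n\ge n_0$, the least $N$ with $G(n,N,d)=0$ lies between $e^{cn}$ and $n2^{n-1}$.*

Here is an outline of the proof of Theorem 2. A least favourable mixture of regular sets defines a random walk, which moves from a client to a set containing it and then to a random member of that set. Each step adds a fresh noise vector. If the best gain is small, the endpoint must remain correlated with many of these vectors. However, a prescribed upload is correlated with a fresh vector with probability only $O(k/n)$, and there are just $N$ possible endpoints. This limits the number of correlated vectors to about $k$, and a spectral inequality turns that limit into the gain $1/k$.

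Algorithm 1 enumerates subsets. For fixed $k$ this can be avoided.

**Theorem 3.** *In case (a) of Theorem 2, for every $\eta>0$ there is a rule with $g(A)\ge1/k-\eta$ for all large $n$. It is computed by solving $N^{O_{k,\eta}(1)}$ linear programs, each with $O(N)$ variables and constraints.*

## V. Case Studies

### A. Finite Federations

Theorem 1 is not asymptotic. Table II lists federation sizes at which it caps the remaining share of the attack-free gain $1-1/n$.

**Table II. Values of $N$ that suffice to cap the remaining share**

| Peers | Share $\le1/2$ | Share $\le1/3$ | Share $\le1/4$ | Share $0$ |
|---|---|---|---|---|
| $n=8$ | 36 | 120 | 330 | 1,024 |
| $n=25$ | 325 | 2,925 | 20,475 | $4.2\times10^8$ |

### B. Self-Calibrated Attention

With its spatial term switched off, the credit rule of [1] gives upload $j$ a weight proportional to
$$\chi^{\|w_i-w_j\|^2/(r_is_i)},\qquad r_i=\min_{j\ne i}\|w_i-w_j\|,\qquad 0<\chi<1 .$$
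The formula printed there has $s_i=\|w_i\|$, while the accompanying calibration condition gives $s_i=r_i$. The next result covers both. Write $g_\sigma$ for the gain at noise level $\sigma$.

**Proposition 1.** *(i) If $N\ge2n$, the credit rule has $g_\sigma\le0$.*

*(ii) Let $N\ge n^2$, and let $A$ be any rule that does not depend on $\sigma$ and satisfies $\inf_\sigma g_\sigma(A)>-\infty$. Then $g_\sigma(A)\le0$ for every $\sigma$.*

Thus, from $N=n^2$ onwards, the bandwidth has to come from information that attackers cannot forge.

### C. Attention with a Fixed Bandwidth

Once the noise level is known, one attention step with a small mixing weight already withstands any polynomial number of attackers. Put $\beta=\frac15\log n$ and $L=(\log N)/\beta$, and define
$$\xi_{ij}=\frac{e^{-\beta\|w_i-w_j\|}}{\sum_le^{-\beta\|w_i-w_l\|}},\qquad A_i=(1-L^{-2})w_i+L^{-2}\sum_j\xi_{ij}w_j .$$

**Proposition 2.** *If $n\to\infty$, $d\ge n$ and $\log N\le n^{1/20}$, this rule has $g(A)\ge(1-o(1))/L^2$.*

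For $N=n^\gamma$, the guaranteed gain is asymptotically $1/(25\gamma^2)$, at a cost of $O(N^2d)$ operations.

## VI. Discussion

The staircase describes a server that sees only the uploads, facing attackers who see the honest ones. Secret validation data or a trusted spatial graph are additional information, and Theorem 1 does not cover them.

The model has one round and isotropic Gaussian noise, and the loss is averaged over the peers. The positive results are asymptotic, and the polynomial in Theorem 3 has high degree. No experiments are reported.

Two quantitative questions remain open. In the windows $N\asymp n^{k+1}$, the results place the gain only between $1/(k+1)-o(1)$ and $1/k$. The exponential rate in Corollary 1 is also undetermined.

## VII. Conclusions

The benefit of personalized aggregation survives the loss of an honest majority, and also the loss of any way to identify the honest group. It falls through the values $1,\frac12,\frac13,\dots$ as the federation size passes successive powers of $n$. When the noise level is known and $d\ge n$, erasing it takes exponentially many attackers.

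## Appendix A. Analysis of the Attacks

We prove Theorem 1. In both parts we draw $\theta\sim\mathcal N(0,\tau^2I)$, randomize $H$ independently of $\theta$ and the noise, and let $\tau\to\infty$. The worst-case risk is at least each resulting average risk. Clients not used in a construction upload $0$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

**Part (i).** Label $N_k$ clients by the vectors $a\in\mathbb Z_{\ge0}^n$ whose coordinates sum to $k$. Let $b$ be the count vector of $k-1$ independent uniform indices in $[n]$. Set $H=\{b+\mathbf 1_i:i\in[n]\}$, where $\mathbf 1_i$ is the $i$-th basis vector, and let $x_i=\theta+u_i$ be the upload of client $b+\mathbf 1_i$. Client $a$ uploads
$$w_a=\sum_j(a_j-b_j)x_j .$$
For $a\in H$ this is its honest upload, so the attack is admissible.

Let $\bar u$ be the mean of the $u_j$, and put
$$\tilde u_j=u_j-\bar u,\qquad s=\theta+\bar u,\qquad c=s-\sum_jb_j\tilde u_j .$$
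Then $w_a=c+\sum_ja_j\tilde u_j$ for every label $a$. Hence all uploads are functions of $(c,\tilde u)$.

Now draw $\iota$ uniformly from $[n]$ and put $a=b+\mathbf 1_\iota$. The average risk is $\mathbb E\|A_a-\theta\|^2$, and $A_a$ is a function of $(a,c,\tilde u)$. The vector $a$ counts $k$ independent uniform indices, and $\mathbb P(\iota=i\mid a)=a_i/k$.

Let $\nu=\tau^2/(\tau^2+1/(nd))$. The vector $\theta-\nu s$ is centred, is independent of $(s,b,\iota,\tilde u)$, and has mean square $\nu/n$. Also $s=c+\sum_ja_j\tilde u_j-\tilde u_\iota$. Therefore
$$\mathbb E\|A_a-\theta\|^2\ge\frac\nu n+\nu^2\,\mathbb E\operatorname{Var}(\tilde u_\iota\mid a,c,\tilde u).$$

Let $\varphi_\tau$ be the density of $s$. At the realized data, the posterior probability of index $i$ is proportional to
$$(a_i/k)\,\varphi_\tau(s+\tilde u_\iota-\tilde u_i).$$
Realize $s$ as $(\tau^2+1/(nd))^{1/2}$ times a fixed standard Gaussian vector. As $\tau\to\infty$, the ratios of these density values tend to $1$ almost surely, so the posterior tends to $(a_i/k)_i$. By Fatou's lemma, the worst-case risk is at least
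$$\frac1n+\mathbb E\Big[\sum_i\frac{a_i}k\|\tilde u_i\|^2-\Big\|\sum_i\frac{a_i}k\tilde u_i\Big\|^2\Big]=\frac1n+\Big(1-\frac1n\Big)\Big(1-\frac1k\Big).$$
The equality holds because $\mathbb E\|\tilde u_i\|^2=1-1/n$, and $\sum_i(a_i/k)\tilde u_i$ averages $k$ independent draws from a list with mean zero. The right side equals $1-(1-1/n)/k$.

**Part (ii).** Label $n2^{n-1}$ clients by the pairs $(i,z)$ with $z\in\{\pm1\}^{[n]\setminus\{i\}}$. Draw $b$ uniformly from $\{\pm1\}^n$ and set $H=\{(i,b_{-i}):i\in[n]\}$. With $v_j=b_ju_j$ and $c=\theta+\sum_jb_jv_j$, define
$$w_{(i,z)}=c-\sum_{j\ne i}z_jv_j .$$
Then $w_{(i,b_{-i})}=\theta+u_i$, so this attack is admissible too. The variables $\theta$, $b$ and $v$ are independent.

The model returned to $(i,b_{-i})$ is a function of $(b_{-i},c,v)$, and $\theta=w_{(i,b_{-i})}-b_iv_i$. As in part (i), the posterior of $b_i$ given $(b_{-i},c,v)$ tends to the uniform law. By Fatou's lemma, the worst-case risk is at least $\mathbb E\|v_i\|^2=1$. ∎

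## Appendix B. Analysis of the Optimal Gain

### A. A Deterministic Lemma

Fix $w_1,\dots,w_N\in\mathbb R^d$. For a probability vector $p$ on $[N]$, put $\mu_p=\sum_ip_iw_i$. Call $p$ *$(\epsilon,\delta,\rho)$-spread* if, for $X\sim p$ and $e=w_X-\mu_p$:

- **(S1)** $\|e\|^2\le1+\epsilon$ almost surely, and $\mathbb E\|e\|^2\ge1-\epsilon$.
- **(S2)** For every unit vector $v$, $\ \mathbb E\langle e,v\rangle^2\le2\delta^2$ and $\mathbb P(\langle e,v\rangle>\delta)\le\rho$.

**Lemma 1.** *Let $\mathcal P$ be a finite nonempty family of $(\epsilon,\delta,\rho)$-spread vectors. For integers $1\le k\le t$ and $j\ge1$, define*
$$B=\sqrt{(1+\epsilon)\Big(j-1+tN\tbinom tj\rho^j\Big)}+2t\delta,\qquad\Gamma=\frac{2(1-\epsilon)(1-k/t)}k-\frac{B^2}{k^2}.$$
*Then there are vectors $h_i\in\operatorname{conv}\big(\{0\}\cup\{w_i-\mu_p:p\in\mathcal P,\ p_i>0\}\big)$ such that*
$$\sum_ip_i\big(2\langle h_i,w_i-\mu_p\rangle-\|h_i\|^2\big)\ge\Gamma\qquad\text{for every }p\in\mathcal P. \tag{1}$$

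*Proof.* **Step 1: duality.** The left side of (1) is continuous and concave in $h$, and $h$ ranges over a compact convex set. By the minimax theorem, it suffices to satisfy (1) on average under each distribution on $\mathcal P$.

Draw $Z\in\mathcal P$ from such a distribution, draw $X\sim Z$, and put $e=w_X-\mu_Z$. The choice $h_i=\mathbb E[e\mid X=i]$, with $h_i=0$ off the support of $X$, is feasible. Its average value is
$$D=\mathbb E\big\|\mathbb E[e\mid X]\big\|^2 .$$
We must show that $D\ge\Gamma$.

**Step 2: the walk.** On the $L^2$ space of $\mathbb R^d$-valued functions of $X$, define
$$Tf=\mathbb E\big[\mathbb E[f(X)\mid Z]\mid X\big].$$
This is a contraction composed with its adjoint, so it is self-adjoint with spectrum in $[0,1]$. Regard $w$ as the function $x\mapsto w_x$. Then $\mathbb E[e\mid X]=(I-T)w$, which gives
$$D=\langle w,(I-T)^2w\rangle,\qquad\langle w,(I-T)w\rangle=\mathbb E\|e\|^2\ge1-\epsilon. \tag{2}$$
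Write $\phi_s=\langle w,(I-T^s)w\rangle$.

Let $X_0$ have the law of $X$. For $s=1,\dots,t$, draw $Z_s$ from the law of $Z$ given $X=X_{s-1}$, and then draw $X_s\sim Z_s$. The chain $(X_s)$ is stationary with transition operator $T$, and each pair $(Z_s,X_s)$ has the law of $(Z,X)$.

Let $\mathcal F_s$ be the history up to and including $Z_s$. Conditionally on $\mathcal F_s$, the vector $e_s=w_{X_s}-\mu_{Z_s}$ is centred and satisfies (S1) and (S2).

For $y\in[N]$, put $V_y=w_y-(T^tw)(X_0)$, and let $V=V_{X_t}$. Since $(T^tw)(X_0)=\mathbb E[w_{X_t}\mid X_0]$, we have $\mathbb E\|V\|^2=\phi_{2t}$. The Markov property gives
$$\mathbb E\langle e_s,V\rangle=\mathbb E\langle e_s,(T^{t-s}w)(X_s)\rangle=\langle(I-T)w,T^{t-s}w\rangle .$$
Summing over $s$ yields
$$\phi_t=\mathbb E\Big\langle\sum_{s=1}^te_s,\ V\Big\rangle. \tag{3}$$

**Step 3: the endpoint is correlated with few steps.** Let $\Pi_s$ be the orthogonal projection onto the span of $e_1,\dots,e_{s-1}$, and put $e_s^\perp=e_s-\Pi_se_s$. The vectors $e_s^\perp$ are pairwise orthogonal, with squared norms at most $1+\epsilon$.

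The remainder $R=\sum_s\Pi_se_s$ is a sum of martingale differences. Since $\Pi_s$ is $\mathcal F_s$-measurable with rank at most $s-1$, (S2) gives
$$\mathbb E\|R\|^2\le\sum_{s=1}^t2\delta^2(s-1)\le t^2\delta^2. \tag{4}$$

For fixed $y$, let $K_y$ count the times $s$ at which $\langle e_s^\perp,V_y\rangle>\delta\|V_y\|$. We have
$$\langle e_s^\perp,V_y\rangle=\langle e_s,(I-\Pi_s)V_y\rangle,$$
and the vector $(I-\Pi_s)V_y$ is $\mathcal F_s$-measurable with norm at most $\|V_y\|$. By (S2), each time is counted with conditional probability at most $\rho$. Hence $\mathbb P(K_y\ge j)\le\binom tj\rho^j$. A union bound over $y$ shows that $K=K_{X_t}$ satisfies
$$\mathbb EK\le j-1+tN\tbinom tj\rho^j. \tag{5}$$

By orthogonality, the $K$ counted vectors sum to a vector of norm at most $\sqrt{(1+\epsilon)K}$. Each other $e_s^\perp$ has inner product at most $\delta\|V\|$ with $V$. Thus, on every path,
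$$\Big\langle\sum_se_s,V\Big\rangle\le\Big(\sqrt{(1+\epsilon)K}+t\delta+\|R\|\Big)\|V\| .$$
Taking expectations and using (3)–(5) with the Cauchy–Schwarz inequality gives
$$\phi_t\le B\sqrt{\phi_{2t}}. \tag{6}$$

**Step 4: a spectral inequality.** Put $\omega=1-k/t$. For $x\in[0,1]$, let $r=1-(1-x)^t$. Since $(1-x)^t(1+tx)\le1$, we have $r(1/t+x)\ge x$. Therefore
$$2\omega r-\omega^2(2r-r^2)+k^2x^2=\frac{2\omega kr}t+\omega^2r^2+k^2x^2\ge2\omega kr\Big(\frac1t+x\Big)\ge2\omega kx .$$
Apply this to the eigenvalues $x$ of $I-T$, noting that $2r-r^2=1-(1-x)^{2t}$. With (2), we obtain
$$2\omega\phi_t-\omega^2\phi_{2t}+k^2D\ge2\omega k(1-\epsilon).$$
By (6), the first two terms sum to at most $2\omega B\sqrt{\phi_{2t}}-\omega^2\phi_{2t}\le B^2$. Hence $D\ge\Gamma$. ∎

### B. Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, fix a small $\eta>0$ and run Algorithm 1. Its parameters satisfy $k\le t,m\le C_\eta k$, so $m\le n$ for large $n$. We use the estimates
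$$N_k\ge(n/k)^k,\qquad N_{k+1}\le(2en/k)^{k+1}.$$

**Regular sets are spread.** Put $\delta=\sqrt{2/m}$, so that $t\delta\le\eta\sqrt k$. We check that the uniform distribution on a regular set is $(\eta,\delta,m/n)$-spread.

Condition (S1) follows from the definition, using singletons $J$ for the norm bound. Splitting the set into at most $2n/m$ blocks of size at most $m$ gives $\mathbb E\langle e,v\rangle^2\le4/m=2\delta^2$. Finally, $m$ members with $\langle w_i-\mu_S,v\rangle>\delta$ would contribute squares summing to more than $2$, which regularity excludes.

**The value in Lemma 1.** In case (a), take $j=k+1$. Then
$$tN\tbinom tj(m/n)^j=O(N/n^{k+1})=o(1).$$

In case (b), take $j=\lceil(1+\eta)(k+1)\rceil$. For a constant $C$ depending only on $\eta$, we have $etm/j\le Ck$. For large $n$, therefore,
$$N\tbinom tj(m/n)^j\le(2en/k)^{k+1}(Ck/n)^j\le\big[2eC(Ck/n)^\eta\big]^{k+1}=o(1).$$

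In both cases $B^2\le(1+O(\eta)+o(1))k$, so
$$\Gamma\ge\frac{1-O(\eta)-o(1)}k, \tag{7}$$
where the constants in $O(\eta)$ are absolute. By Lemma 1, the objective in Algorithm 1 attains at least $\Gamma$, whatever the uploads are.

**The honest set is regular.** We use the following bound [16]. If a $d\times m$ matrix $M$ has independent $\mathcal N(0,1/d)$ entries, then
$$\mathbb P\big(\|M\|>1+\sqrt{m/d}+x\big)\le e^{-dx^2/2}\qquad(x>0). \tag{8}$$

Let $U$ have columns $u_i$, $i\in H$. For $J\subseteq H$ with $|J|=m$, the matrix with columns $w_i-\mu_H$, $i\in J$, equals $U$ times $m$ columns of the centring projection. It can thus be written as $UQF$, where $Q$ is deterministic with $m$ orthonormal columns and $\|F\|\le1$. Bound (8) applies to $UQ$.

Moreover, $m=o(d)$ and
$$\log\tbinom nm=O_\eta(k\log(en/k))=O_\eta(\log N)=o(d).$$
Also, $d\sum_{i\in H}\|w_i-\mu_H\|^2$ is chi-squared with $(n-1)d$ degrees of freedom. A union bound over $J$ and the chi-squared lower tail show that $H$ fails to be regular with probability $P\le e^{-c_\eta d}$ for large $n$. Since $d/k\to\infty$, we have $\sqrt P=o(1/k)$.

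**The gain.** Let $\bar u=\mu_H-\theta$. For $i\in H$,
$$\begin{aligned}\|u_i\|^2-\|A_i-\theta\|^2&=(1-\eta)\big[2\langle h_i,w_i-\mu_H\rangle-\|h_i\|^2+\eta\|h_i\|^2+2\langle h_i,\bar u\rangle\big]\\&\ge(1-\eta)\big[2\langle h_i,w_i-\mu_H\rangle-\|h_i\|^2\big]-\|\bar u\|^2/\eta .\end{aligned}$$
When $H$ is regular, the average of the last bracket over $H$ is at least $\Gamma$. Otherwise, $\|h_i\|^2\le2$ shows that the left side is at least $-2-3\|u_i\|$. Since $\mathbb E\|\bar u\|^2=1/n$,
$$g(A)\ge(1-\eta)(1-P)\Gamma-\frac1{\eta n}-2P-3\sqrt P .$$
By (7) and $k=o(n)$, we get $\liminf k\,g(A)\ge1-O(\eta)$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### C. Proof of Corollary 1

The upper bound is Theorem 1(ii). If the lower bound failed, there would be a sequence with $n\to\infty$, $d\ge n$, $\log N=o(n)$ and $G(n,N,d)=0$.

Put $k=\lceil\log_2N\rceil$. Then $k\to\infty$, $k=o(n)$ and $\log N_k=o(n)$. For large $n$ we also have $N_k\ge2^k\ge N$. Theorem 2(b) and monotonicity give $G(n,N,d)\ge G(n,N_k,d)>0$, a contradiction. ∎

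## Appendix C. The Polynomial-Time Rule

We prove Theorem 3. Let $q$ be a large constant, and put $\kappa=4/\sqrt q\le1/100$. For each average $c$ of $q$ uploads, write
$$f_i=w_i-c,\qquad W_c=\{i:\ |\|f_i\|^2-1|\le\kappa\}.$$
Let $\mathcal P_c$ be the polytope of probability vectors supported on $W_c$ that satisfy
$$\sum_{l:\ \langle f_i,f_l\rangle>\kappa}p_l\le q/n\qquad\text{for every }i\in W_c .$$

**Feasible vectors are spread.** If $p\in\mathcal P_c$ and $J\subseteq W_c$ has mass $r$, expanding the square gives
$$\Big\|\sum_{i\in J}p_if_i\Big\|^2\le\kappa r^2+2rq/n. \tag{9}$$
Taking $J=W_c$ gives $\|\mu_p-c\|^2\le2\kappa$ for large $n$.

For a unit vector $v$, take $J=\{i\in W_c:\langle f_i,v\rangle>\sqrt{2\kappa}\}$. The left side of (9) is then at least $2\kappa r^2$, so $r\le\rho:=2q/(\kappa n)$.

Now let $e=w_X-\mu_p$ with $X\sim p$, and put $\delta=2\sqrt{2\kappa}$. The preceding bounds give
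$$\|e\|^2\le1+4\sqrt\kappa,\qquad\mathbb E\|e\|^2\ge1-3\kappa,\qquad\mathbb P(\langle e,v\rangle>\delta)\le\rho .$$
Applying the last bound to $v$ and $-v$ gives $\mathbb E\langle e,v\rangle^2\le\delta^2+4\rho\le2\delta^2$ for large $n$. Thus $p$ is $(4\sqrt\kappa,\delta,\rho)$-spread.

**The program.** If all the polytopes are empty, return the uploads. Otherwise, maximize
$$\Phi(h)=\min_c\ \min_{p\in\mathcal P_c}\ \sum_ip_i\big(2\langle h_i,w_i-c\rangle-\|h_i\|^2\big)\qquad\text{subject to }\|h_i\|\le2\text{ for all }i,$$
and return $A_i=w_i-h_i$.

Apply Lemma 1 to the vertices of all the polytopes, with $j=k+1$. Here $N\rho^{k+1}=o(1)$. Choosing first $t$ and then $q$ large in terms of $k$ and $\eta$ makes $\Gamma\ge1/k-\eta/4$ for large $n$. Each inner minimum in $\Phi$ is attained at a vertex, and replacing $\mu_p$ by $c$ costs at most $4\sqrt{2\kappa}$. Hence $\max\Phi\ge1/k-\eta/2$ when $q$ is large.

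The function $\Phi$ is concave. Its value, together with a supergradient of norm at most $7$, is obtained from at most $N^q$ linear programs. Its domain has diameter $4\sqrt N$. Projected supergradient ascent therefore finds $h$ with $\Phi(h)\ge1/k-3\eta/4$ in $O(N/\eta^2)$ iterations.

**The honest set is feasible.** Since $d/\log n\to\infty$, (8) and chi-squared concentration show that the following hold with probability $1-o(1)$:

- Every $i\in H$ has $|\|u_i\|^2-1|\le1/\sqrt q$.
- Every $q$ of the vectors $u_i$ form a matrix of norm at most $1.1$.

On this event, let $c$ be the average of any $q$ honest uploads. Then $\|c-\theta\|\le1.1/\sqrt q$. For $i\in H$,
$$|\|f_i\|^2-1|\le3.42/\sqrt q+1.21/q\le\kappa,$$
so $H\subseteq W_c$.

If $i\in W_c$, $l\in H$ and $\langle f_i,f_l\rangle>\kappa$, then $\langle f_i,u_l\rangle>2/\sqrt q$. For a given $i$, the existence of $q$ such indices $l$ would give $\sum_l\langle f_i,u_l\rangle^2>4>1.1^4$, which is impossible. So the uniform distribution on $H$ lies in $\mathcal P_c$.

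The average improvement over $H$ is consequently at least $\Phi(h)-4\|c-\theta\|\ge\Phi(h)-4.4/\sqrt q$. Off the event, each improvement is at least $-4-4\|u_i\|$, which contributes $o(1)$ in expectation. For large $q$ and $n$, this gives $g(A)\ge1/k-\eta$. ∎

## Appendix D. Attention Rules

### A. Proof of Proposition 1

**Part (i).** Place one attacker at distance $\varsigma$ from each honest upload, and let any others upload $0$. Then $r_i\le\varsigma$. As $\varsigma\to0$, client $i$ keeps unnormalized weight $1$ on itself. Almost surely, the weights of all uploads other than its own and its attacker's tend to $0$. Thus $A_i\to w_i$, and Fatou's lemma gives $g_\sigma\le0$.

**Part (ii).** Suppose that the worst-case risk is at most $C\sigma^2$ at every noise level $\sigma$. Fix $\sigma$, $\theta$ and $0<\varsigma<\sigma$. Draw independent centres, and then conditionally independent uploads, as follows:
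$$\theta_i\sim\mathcal N\big(\theta,(\sigma^2-\varsigma^2)I/d\big),\qquad w_{il}\sim\mathcal N(\theta_i,\varsigma^2I/d),\qquad i,l\in[n].$$
Any further clients upload $0$.

Given $\theta_i$, row $i$ is a peer group at noise level $\varsigma$ under an admissible attack. Hence $\mathbb E\|A_{i1}-\theta_i\|^2\le Cn\varsigma^2$. By the triangle inequality in $L^2$,
$$\big(\mathbb E\|A_{i1}-\theta\|^2\big)^{1/2}\ge\sqrt{\sigma^2-\varsigma^2}-\varsigma\sqrt{Cn}.$$
The first column is itself a peer group at noise level $\sigma$ under an admissible attack. Letting $\varsigma\to0$ gives $g_\sigma(A)\le0$. ∎

### B. Proof of Proposition 2

For a point $z$, let $\pi_j(z)$ be the probability weights proportional to $e^{-\beta\|z-w_j\|}$. They satisfy
$$\beta\|z-w_j\|\le-\log\pi_j(z)+\beta\min_l\|z-w_l\|.$$
Averaging, and bounding the entropy by $\log N$, gives
$$\sum_j\pi_j(z)\|z-w_j\|\le\min_l\|z-w_l\|+L. \tag{10}$$

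Put $c_i=\sum_j\xi_{ij}w_j$. Taking $z=w_i$ in (10) gives $\|c_i-w_i\|\le L$. Expanding the squared error, we find that for $i\in H$,
$$\|u_i\|^2-\|A_i-\theta\|^2\ge L^{-2}\big(2\|u_i\|^2-1-2\langle u_i,c_i-\theta\rangle\big).$$
It remains to show that the expectation of $\frac1n\sum_{i\in H}\langle u_i,c_i-\theta\rangle$ is at most $o(1)$.

Let $U$ have columns $u_i$, $i\in H$. By (8), outside an event of probability $e^{-\Omega(n)}$ we have $\max_i\|u_i\|\le1.1$ and $\|U\|\le3$. The triangle inequality then gives
$$\xi_{ij}\le e^{2\beta\|u_i\|}\pi_j(\theta)\le n^{0.44}\pi_j(\theta).$$
Using (10) at $z=\theta$,
$$\frac1n\sum_{i\in H}\langle u_i,c_i-\theta\rangle\le n^{0.44}\sum_j\pi_j(\theta)\,\frac1n\sum_{i\in H}|\langle u_i,w_j-\theta\rangle|\le3n^{-0.06}(1.1+L)=o(1).$$
On the exceptional event, $\langle u_i,c_i-\theta\rangle\le\|u_i\|(\|u_i\|+L)$, which contributes $o(1)$ in expectation. ∎
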